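# Stability of discriminative classifiers derived from generative models: an iterated logarithm threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—When observations are independent given the labels, the Bayesian classifier of a generative model can be computed from the prior $p(x)$ and the local posteriors $p(x_t|y_t)$, without the law of the observations. In practice the local posteriors are learned. We ask when a small local error yields a nearly optimal classifier, uniformly in the length of the sequence and in the unknown, nondegenerate observation law. For stationary priors, we answer in terms of the excess entropy $\mathcal E(n)$ of $n$ consecutive labels. All priors with $\mathcal E=O(g)$ have this stability property if and only if $\sum_j\exp(-A\,g(2^j)^2/2^j)$ diverges for every $A>0$. In particular, $\mathcal E(n)=o(\sqrt{n\log\log n})$ suffices, with no Markov or mixing assumption. At order $\sqrt{n\log\log n}$, there is a prior for which arbitrarily accurate local posteriors leave an error rate of at least $1/8$, while the Bayes error tends to zero. The same test decides whether a context of bounded length suffices for labelling.

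## 1 Introduction

A generative classifier is built from a joint distribution $p(x,y)$ of labels and observations, and a discriminative one from $p(x|y)$ [1]. Azeraf, Monfrini, and Pieczynski showed that the first kind can often be computed as the second [2]. Their main example is the model

$$p(x_{1:T},y_{1:T})=p(x_{1:T})\prod_{t=1}^Tp(y_t|x_t),\tag{1}$$

whose posterior is

$$p(x_{1:T}|y_{1:T})\propto p(x_{1:T})\prod_{t=1}^T\frac{p(x_t|y_t)}{p(x_t)}.\tag{2}$$

For a Hidden Markov Chain (HMC), (2) gives the Entropic Forward-Backward algorithm [3], and it underlies hybrid speech recognition [4]. The identity holds for any prior, including a language model.

The appeal of (2) is that the observations need not be modelled. However, $p(x_t|y_t)$ is only known approximately, and (2) multiplies $T$ approximate factors. To justify the method, one needs a guarantee that does not deteriorate with $T$ and holds uniformly over the unmodelled observation law.

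For HMCs with positive transition probabilities, estimation errors are controlled in [5]. Forgetting properties of HMCs under other hypotheses are given in [6], [7]. For general stationary priors, the denoiser of [8] is asymptotically optimal when the observation law is fixed and known. Short contexts are known to suffice for predicting the next observation [9]. The closest result we know is [10]: on amenable graphs, posteriors can be computed locally for almost every level of added side information. A uniform guarantee has to cover the exceptional levels too, and they turn out to be a real obstacle.

We determine exactly which bounds on the memory of the prior imply such a guarantee. Memory is measured by the excess entropy [11]

$$\mathcal E(n)=H(x_{1:n})-nh,$$

where $h$ is the entropy rate. For example, the bound $\mathcal E(n)=O(n^\beta)$ implies stability if and only if $\beta\le1/2$. The exact boundary is a series test, which places the transition at $\sqrt{n\log\log n}$.

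The proof compares the information crossing the boundary of a block with the fluctuations of the noise inside it. This principle comes from the study of disordered systems [12], [13], where an iterated logarithm also arises from the use of many scales [14]. We also use the differentiation of mutual information from [15] and the revealing of random labels from [16]. Our counterexample is a hierarchy of linear codes, whose recursion resembles that of [17].

Section 2 states the result and proves sufficiency. Section 3 proves necessity. Section 4 treats the use of (2) on the whole sequence, in particular for HMCs. Section 5 discusses language models, and Section 6 concludes.

## 2 Approaching the Bayesian classifier without knowing the law of observations

A *prior* is a stationary law $p$ on $\Lambda^{\mathbb Z}$, with $\Lambda$ finite and $\pi(a)=p(x_t=a)>0$ for all $a$. Its excess entropy equals $I(x_{1:n};x_{-\infty:0})$, and is nonnegative, nondecreasing, and $o(n)$.

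Given the labels, the $y_t$ are independent with laws $W_{x_t}$ on a standard Borel space $\Omega$. We write $\mu$ for the law of $y_t$, $\eta(a|y_t)$ for $p(x_t=a|y_t)$, and $\xi W=\sum_a\xi_aW_a$. Logarithms are natural. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_1$ is the $\ell^1$ norm of a vector or of a signed measure.

**Definition 2.1.** *Let $0<\gamma\le1/2$. The observation law $W$ is $\gamma$-regular if*

- *(R1) $\|\xi W\|_1\ge\gamma\|\xi\|_1$ for all $\xi\in\mathbb R^\Lambda$;*
- *(R2) there is a probability $\rho$ with $W_a\ge\gamma\rho$ for all $a$.*

Thus $W$ is regular for some $\gamma$ exactly when the $W_a$ are linearly independent and, with positive probability, an observation excludes no label. Nothing is assumed about dimension or smoothness.

The Bayesian Maximum Posterior Mode (MPM) classifier maximizes each $p(x_t|y_{1:T})$. Let $r_T$ be its expected proportion of errors. The sequence $Tr_T$ is subadditive, so

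$$r_\infty:=\lim_T r_T=\inf_Tr_T,\qquad r_T\le r_\ell+\ell/T\quad\text{for all }\ell,T.\tag{3}$$

The *local error* of a learned posterior $\hat\eta$ is its excess cross-entropy $E\log[\eta(x_1|y_1)/\hat\eta(x_1|y_1)]$. A *discriminative construction* is a classifier that sees the observations only through the vectors $\hat\eta(\cdot|y_1),\dots,\hat\eta(\cdot|y_T)$. Its *regret* is its expected proportion of errors minus $r_T$.

**Definition 2.2.** *A prior is stable if, for every $\gamma$, there are discriminative constructions $\phi_{T,\varepsilon}$ whose regret tends to $0$ as $\varepsilon\to0$, uniformly over $T$, over $\gamma$-regular $W$, and over $\hat\eta$ of local error at most $\varepsilon$.*

*It has short context if, for every $\gamma$, $r_n-r_\infty\to0$ uniformly over $\gamma$-regular $W$.*

**Remark 2.1.** Condition (R1) cannot be dropped. Let all labels equal one fair bit, as in Naive Bayes, so that $\mathcal E(n)=\log 2$. Let each observation reveal this bit with probability $\varepsilon$ and be blank otherwise. Then $\hat\eta\equiv1/2$ has local error below $\varepsilon$, but the regret tends to $1/2$ as $T\to\infty$.

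We use two constructions. The *plug-in classifier* maximizes the marginals of

$$\hat p(x|y)=\frac1{\hat Z(y)}\,p(x)\prod_{t=1}^T\frac{\hat\eta(x_t|y_t)}{\pi(x_t)},\tag{4}$$

where $x=x_{1:T}$, $y=y_{1:T}$, and $\hat Z$ normalizes. The *block classifier* sets $n=\lceil\varepsilon^{-1/4}\rceil$, cuts the sequence into consecutive blocks with lengths in $[n,2n)$, and applies the plug-in classifier to each. It uses one block if $T<n$.

**Theorem 2.1.** *Let $g$ be a positive nondecreasing function on the positive integers. The following are equivalent:*

*(i) for every $A>0$,*

$$\sum_{j\ge0}\exp\left(-A\,\frac{g(2^j)^2}{2^j}\right)=\infty;\tag{5}$$

*(ii) every prior with $\mathcal E=O(g)$ has short context;*

*(iii) every prior with $\mathcal E=O(g)$ is stable.*

*When they hold, the block classifier achieves stability. When they fail, there is a binary prior with $\mathcal E=O(g)$ and the following property. For every $\varepsilon>0$, there are a $1/4$-regular $W$ and an $\hat\eta$ of local error at most $\varepsilon$ such that $r_\infty=0$, while every discriminative construction has error rate at least $1/8$ for every $T$.*

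**Example 2.1.** If $\mathcal E(n)=o(\sqrt{n\log\log n})$, take $g=1+\mathcal E$. The terms of (5) are $j^{-o(1)}$, so the prior is stable. If $g(n)=\sqrt{n\log\log n}$ for large $n$, the terms have order $j^{-A}$, so an unstable prior exists.

The rest of this section proves that (i) implies (ii) and (iii).

### 2.1 Improving the observations slightly

Fix a $\gamma$-regular $W$. In Sections 2.1 and 2.2, $C$ denotes constants depending only on $|\Lambda|$ and $\gamma$. Set

$$s_0=1-\gamma,\qquad W_a^*=(W_a-\gamma\rho)/s_0,\qquad W^s_a=sW_a^*+(1-s)\rho .$$

We generate $W^s$ with independent Bernoulli($s$) switches $\sigma_t$. The observation $y_t$ is drawn from $W^*_{x_t}$ if $\sigma_t=1$, and from $\rho$ otherwise. For $0\le\lambda\le\gamma/2$, let $P_\lambda$ and $E_\lambda$ refer to $s=s_0+\lambda$. Thus $P_0$ is the true model.

On $(x,\sigma,y)_{1:n}$, the density $L=dP_\lambda/dP_0$ depends only on $N=\sigma_1+\dots+\sigma_n$, and

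$$E_0L^2=\Big(1+\frac{\lambda^2}{s_0(1-s_0)}\Big)^n\le e^{2n\lambda^2/\gamma},\qquad \|P_\lambda-P_0\|_1\le2\lambda\sqrt{n/\gamma}.\tag{6}$$

The second bound follows from the first by Jensen's and Pinsker's inequalities.

Let $e_a$ be the basis vectors of $\mathbb R^\Lambda$. For side information $z$, define

$$M_n^\lambda(z)=\frac1n\sum_{t=1}^nE_\lambda\big|e_{x_t}-P_\lambda(x_t\in\cdot\,|y_{1:n},z)\big|^2\in[0,1].$$

We omit $z$ when it is absent and $\lambda$ when it is zero. We use three elementary facts.

- **(F1)** When information is added, the decrease in mean square error equals the mean squared distance between the two posteriors. The decrease in Bayes error is at most its square root. In particular, $M_{kn}\le M_n$.
- **(F2)** $M_n^\lambda$ is nonincreasing in $\lambda$. Indeed, for $s<s'$, replacing an output of $W^{s'}$ by a draw from $\rho$ with probability $1-s/s'$ produces $W^s$. The same holds with side information generated from the labels alone.
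- **(F3)** $M_n^\lambda\ge M_n-C\lambda\sqrt n$. This follows from (6), since $M_n^\lambda$ is the minimum expected value of a bounded loss.

We also need a bound on Bayes' rule. If $q,q'$ are laws on $\Lambda$, with posteriors $q^y,q'^y$ after one observation through any kernel $V$, then

$$\int\|q^y-q'^y\|_1\,qV(dy)\le2\|q-q'\|_1.\tag{7}$$

This follows from the identity $(q^y_a-q'^y_a)\,qV=(q_a-q'_a)V_a+q'^y_a\,(q'-q)V$.

The first lemma says that slightly better observations compensate for the loss of both distant context and weak side information.

**Lemma 2.1.** *Let $n$ divide $T$, and let $z$ be any variable jointly distributed with $(x,y)$ under $P_0$. Put $\delta=\mathcal E(n)/n-\mathcal E(T)/T\ge0$ and $\iota=I(x;z|y)/T$. For $0<\lambda\le\gamma/2$,*

$$M_n^\lambda\le M_T(z)+C(\delta/\lambda)^{1/2}+C(\iota/\lambda)^{1/3}.\tag{8}$$

**Proof.** Let $v=v^\theta$ reveal each label with probability $\theta$, the revealed positions being chosen independently of each other and of everything else. Then $I(x;v)\le T\theta\log|\Lambda|$. We first treat $v$, and then compare it with $z$.

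*Step 1.* Cut $\{1,\dots,T\}$ into blocks $B$ of length $n$. Under $W^s$, put

$$F(s)=\sum_BI(x_B;y_B)-I(x;y|v)=E\,\mathrm{KL}\Big(P(y\in\cdot\,|v)\,\Big\|\,\bigotimes_BP(y_B\in\cdot)\Big).$$

By data processing, $F(s)$ is at most the same divergence for the labels. Hence

$$0\le F(s)\le\sum_BH(x_B)-H(x|v)\le T\delta',\qquad\delta'=\delta+\theta\log|\Lambda|.\tag{9}$$

Give each position its own parameter $s_t$. Then $F$ is continuously differentiable on $(0,1)^T$. Indeed, it is a finite linear combination of integrals $\int\varphi\log\varphi$, where the $\varphi$ are bounded densities with respect to powers of $\rho+\sum_aW_a^*$, and $|\partial_{s_t}\varphi|\le\varphi/\min(s_t,1-s_t)$.

For $t\in B$, let $y_{-t}$ denote all observations but $y_t$, and set

$$q_t=P(x_t\in\cdot\,|y_{-t},v),\qquad q_t'=P(x_t\in\cdot\,|y_{B\setminus t}).$$

Their joint law does not depend on $s_t$. By the chain rule, the part of $F$ that depends on $s_t$ is

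$$G_t(s_t)=I(x_t;y_t|y_{B\setminus t})-I(x_t;y_t|y_{-t},v)=E\,\mathrm{KL}(q_tW^{s_t}\|q'_tW^{s_t}).$$

This function is convex and vanishes at $0$, so $G_t'(s)\ge G_t(s)/s\ge G_t(s)$. Also, $(q_t-q_t')W^s=(s/s_0)(q_t-q_t')W$. When all parameters equal $s\ge s_0$, Pinsker's inequality and (R1) therefore give

$$F'(s)\ge\frac{\gamma^2}2\sum_tE\|q_t-q_t'\|_1^2 .$$

By (9), some $\lambda'\in[0,\lambda]$ has $F'(s_0+\lambda')\le T\delta'/\lambda$. Now condition on $y_t$ as well, and use (7) and (F1). Since $|\cdot|^2\le\|\cdot\|_1$ for differences of probability vectors,

$$M_n^{\lambda'}-M_T^{\lambda'}(v)\le\frac2T\sum_tE_{\lambda'}\|q_t-q'_t\|_1\le C(\delta'/\lambda)^{1/2}.$$

By (F2),

$$M_n^\lambda\le M_T(v^\theta)+C(\delta/\lambda)^{1/2}+C(\theta/\lambda)^{1/2}.\tag{10}$$

*Step 2.* If $\iota=0$, take $\theta=0$ in (10). If $\iota>\lambda$, (8) is trivial. Otherwise, work under $P_0$ and let $\Phi(\theta)=I(v^\theta;z|y)$. This polynomial in $\theta$ lies in $[0,T\iota]$ on $[0,1]$. Differentiating one position at a time, and then using Pinsker's inequality and (F1), gives

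$$\Phi'(\theta)=\sum_tI(x_t;z|y,v^\theta_{-t})\ge\sum_tI(x_t;z|y,v^\theta)\ge\frac T2\big[M_T(v^\theta)-M_T(v^\theta,z)\big].$$

Let $\theta_0=\iota^{2/3}\lambda^{1/3}\le1$. Some $\theta\le\theta_0$ has $\Phi'(\theta)\le T\iota/\theta_0$, and hence $M_T(v^\theta)\le M_T(z)+2\iota/\theta_0$. Substitution in (10) proves (8). □

Fact (F3) is useless once $\lambda\gg n^{-1/2}$. The next lemma goes beyond this range at scales where a longer context brings little improvement.

**Lemma 2.2.** *If $m$ divides $n$ and $0<\lambda\le\gamma/2$, then*

$$M_n^\lambda\ge M_m-C\lambda\sqrt m-Ce^{n\lambda^2/\gamma}\big(M_m-M_n+n^{-1/10}\big)^{1/2}.\tag{11}$$

**Proof.** Apply Lemma 2.1 with $T=n$, $z=N$, and parameter $\frac\gamma2n^{-5/8}$. Here $\delta=0$ and $\iota\le\log(n+1)/n$. With (F3), this gives

$$M_n-M_n(N)\le Cn^{-1/10}.\tag{12}$$

The posterior $\zeta_t=P_\lambda(x_t\in\cdot\,|y_{1:n},N)$ does not depend on $\lambda$, because $L$ is a positive function of $N$. Cut $\{1,\dots,n\}$ into blocks of length $m$, and let $\zeta_t'=P_0(x_t\in\cdot\,|y_B)$, where $B$ is the block containing $t$. Orthogonality under $P_\lambda$ gives

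$$\frac1n\sum_tE_\lambda|e_{x_t}-\zeta_t'|^2=M_n^\lambda(N)+\frac1n\sum_tE_0\big[L\,|\zeta_t-\zeta_t'|^2\big].$$

Each term on the left involves only $m$ positions. By (6), the left side is at least $M_m-C\lambda\sqrt m$.

On the right, $M_n^\lambda(N)\le M_n^\lambda$. Since $|\zeta_t-\zeta_t'|^2\le2$, the Cauchy–Schwarz inequality, (6), and (F1) bound the last term by

$$e^{n\lambda^2/\gamma}\big(2[M_m-M_n(N)]\big)^{1/2}.$$

Inequality (12) completes the proof. □

### 2.2 Choosing a scale

**Proposition 2.1.** *Assume (i) and $\mathcal E=O(g)$. For every $\gamma$ and $\alpha>0$, there is an integer $\ell$ such that*

$$M_\ell\le M_T(z)+\alpha$$

*for every $\gamma$-regular $W$, every multiple $T$ of $\ell$, and every $z$ with $I(x;z|y)\le T/\sqrt\ell$.*

**Proof.** Put $u_j=1+\mathcal E(2^j)2^{-j/2}$. The assumptions give $\sum_je^{-Au_j^2}=\infty$ for every $A>0$. Fix $R\ge2$ and set

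$$\lambda_j=Ru_j2^{-j/2},\qquad k_j=\lceil\log_2(R^4u_j^2)\rceil.$$

Let $\mathcal J$ consist of the $j$ with $u_j^2\le\sqrt j$, $\lambda_j\le\gamma/2$, and $k_j\le j$. For large $j$, the first condition implies the other two. The indices violating the first condition contribute a convergent series. Thus $\sum_{j\in\mathcal J}e^{-Au_j^2}=\infty$ for every $A>0$.

For $j\in\mathcal J$, define

$$\Delta_j=M_{2^{j-k_j}}-M_{2^j}+2^{-j/10}.$$

The increments $M_{2^{i-1}}-M_{2^i}$ are nonnegative, with sum at most $1$. Increment $i$ occurs in $\Delta_j$ only if $0\le j-i<k_j$, which forces $u_j^2>2^{j-i}/R^4$. Consequently, for every $W$,

$$\sum_{j\in\mathcal J}\Delta_je^{-u_j^2}\le C_R:=\sum_{k\ge0}\big(e^{-2^k/R^4}+2^{-k/10}\big).\tag{13}$$

Choose a finite $\mathcal J_0\subset\mathcal J$ with

$$\sum_{j\in\mathcal J_0}e^{-(1+2R^2/\gamma)u_j^2}>R^2C_R,$$

and put $\ell=2^{\max\mathcal J_0}$. These choices do not depend on $W$. By (13), for each $W$ some $j\in\mathcal J_0$ satisfies

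$$\Delta_j\le R^{-2}e^{-2R^2u_j^2/\gamma}.$$

Take $n=2^j$, $m=2^{j-k_j}$, and $\lambda=\lambda_j$. Then $\lambda\sqrt m\le1/R$ and $n\lambda^2=R^2u_j^2$, so Lemma 2.2 gives

$$M_n^\lambda\ge M_m-C/R\ge M_\ell-C/R.$$

Both $\mathcal E(n)/n$ and $\ell^{-1/2}$ are at most $\lambda/R$, so Lemma 2.1 gives

$$M_n^\lambda\le M_T(z)+CR^{-1/3}.$$

Taking $R$ large enough proves the claim. □

### 2.3 Using learned posteriors

From now on, constants may also depend on $\pi$. Let $\hat\eta$ have local error $\varepsilon'\le\varepsilon\le1$. Pinsker's inequality gives $E\|\hat\eta-\eta\|_1\le\sqrt{2\varepsilon}$, so

$$c_a:=\frac{E\,\hat\eta(a|y_1)}{\pi(a)}\quad\text{satisfies}\quad|c_a-1|\le C\sqrt\varepsilon.$$

Let $Z$ be the normalizer in (4) when $\hat\eta=\eta$. It is the density of $y$ with respect to $\mu^{\otimes T}$. Finite local error implies $\hat Z(y)>0$ almost surely, and

$$0\le E\,\mathrm{KL}\big(p(\cdot|y)\|\hat p(\cdot|y)\big)=T\varepsilon'+E\log\frac{\hat Z}Z\le CT\sqrt\varepsilon.\tag{14}$$

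The last step uses Jensen's inequality and $\int\hat Z\,d\mu^{\otimes T}\le(\max_ac_a)^T$.

Maximizing an approximate posterior increases the conditional error probability by at most its $\ell^1$ distance from the true one. By (14), the mean distance between the marginals, and hence the plug-in regret, is at most

$$C(T\sqrt\varepsilon)^{1/2}.\tag{15}$$

**Proof that (i) implies (ii) and (iii).** Proposition 2.1 without side information, together with (F1), gives $r_\ell\le r_\infty+\sqrt\alpha$. By (3), $r_n-r_\infty\le\sqrt\alpha+\ell/n$ for all $n$ and all $\gamma$-regular $W$. This is (ii).

Now let $n=\lceil\varepsilon^{-1/4}\rceil$. With exact local posteriors, the block classifier has regret at most $\sup_{m\ge n}(r_m-r_\infty)$, which tends uniformly to zero. By (15), using $\hat\eta$ in each block adds at most $C\varepsilon^{1/8}$. This is (iii). □

**Remark 2.2.** Below the exponent $1/2$, the rate is polynomial. Optimizing $\lambda$ in Lemma 2.1 and (F3) gives $r_n-r_\infty\le C(\mathcal E(n)/\sqrt n)^{1/6}$. If $\mathcal E(n)=O(n^\beta)$ with $0\le\beta<1/2$, the block classifier thus has regret $O(\varepsilon^{(1-2\beta)/48})$. We do not claim that these exponents are optimal.

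## 3 Unstable classifiers derived from code based models

We now assume that (i) fails and construct the prior announced in Theorem 2.1. When half of its labels are erased, the uncertainty about a block of length $n$ amounts to $o(n)$ bits, but it affects a fixed proportion of the positions. In this section, constants may depend on $g$.

### 3.1 Nested codes

Choose $A$ such that $b_i=Ag(2^i)^2/2^i$ satisfies $\sum_ie^{-b_i}<\infty$. Put

$$w_j=\min_{i\ge0}b_i2^{|i-j|/2},\qquad a_j=(2^{j+1}w_j)^{1/2}.$$

Then

$$a_j\le Cg(2^j),\qquad2^{1/4}\le a_{j+1}/a_j\le2^{3/4}.\tag{16}$$

Since $\inf_ib_i>0$,

$$\sum_je^{-w_j}\le\sum_i\sum_{k\in\mathbb Z}e^{-b_i2^{|k|/2}}\le C\sum_ie^{-b_i}<\infty.$$

In particular, $a_j/2^{j/2}\to\infty$, and $\tau_j=e^{-w_j}+2^{-a_j/2}$ is summable. Fix $j_0$ such that $3\sum_{j>j_0}\tau_j\le1/4$ and $2^{j/2}+4\le a_j\le2^{j-1}$ for all $j\ge j_0$.

For a binary linear code $\mathcal C$, let $U$ be a uniformly random subset of its positions. Let $\mathcal C[U]$ be the space of codewords supported in $U$. Call a position *active* if some word of $\mathcal C[U]$ is nonzero there. Define $d(\mathcal C)=E\dim\mathcal C[U]$, and let $f(\mathcal C)$ be the expected proportion of active positions.

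If a uniform codeword is erased on $U$, its posterior is uniform on a coset of $\mathcal C[U]$. Its Bayes error rate is therefore $f(\mathcal C)/2$.

**Lemma 3.1.** *There are linear codes $\mathcal C_j\subset\mathbb F_2^{2^j}$, $j\ge j_0$, with $\mathcal C_{j+1}\subset\mathcal C_j\times\mathcal C_j$, such that for $j>j_0$,*

$$f(\mathcal C_j)\ge\tfrac14,\qquad a_j\le d(\mathcal C_j)\le6a_j,\qquad2\dim\mathcal C_j-\dim\mathcal C_{j+1}\le12a_j.$$

**Proof.** Start from the full space at level $j_0$. It has $f=1/2$ and $d=2^{j_0-1}\ge a_{j_0}$.

Suppose $d(\mathcal C_j)\ge a_j$. Impose

$$m=\lfloor2d(\mathcal C_j)-a_{j+1}\rfloor\ge0$$

independent uniform parity checks on $\mathcal C_j\times\mathcal C_j$, and call the result $\mathcal C'$. Each check removes at most one dimension, so $d(\mathcal C')\ge a_{j+1}$ for every choice of checks.

Let $n=2^{j+1}$, $V=(\mathcal C_j\times\mathcal C_j)[U]$, and $D=\dim V$. Then $a_{j+1}\le ED-m<a_{j+1}+1$. Adding or removing one position of $U$ changes $D$ by at most one. The Efron–Stein and McDiarmid inequalities give

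$$\operatorname{Var}D\le n/4,\qquad P(D-m\le a_{j+1}/2)\le e^{-a_{j+1}^2/(2n)}=e^{-w_{j+1}}.$$

Given $U$, the checks restrict to independent uniform linear forms on $V$. The expected cardinality of $\mathcal C'[U]$ is at most $1+2^{D-m}$, so its expected dimension is at most $1+(D-m)_+$. Averaging over $U$,

$$E\,d(\mathcal C')\le a_{j+1}+2+\sqrt n/2\le2a_{j+1}.$$

An active position becomes inactive only if its coordinate form, which is nonzero on $V$, lies in the span of the restricted checks. Given $U$, this has probability at most $2^{m-D}$. Hence the nonnegative variable $f(\mathcal C_j)-f(\mathcal C')$ has mean at most $\tau_{j+1}$.

By Markov's inequality, some choice of checks satisfies both

$$d(\mathcal C')\le6a_{j+1},\qquad f(\mathcal C')\ge f(\mathcal C_j)-3\tau_{j+1}.$$

Take this code as $\mathcal C_{j+1}$. The total decrease of $f$ is at most $1/4$. Finally, $m\le2d(\mathcal C_j)\le12a_j$ for $j>j_0$. □

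The rates $2^{-j}\dim\mathcal C_j$ decrease to a limit $\kappa$. By Lemma 3.1 and (16), for $j>j_0$,

$$0\le\dim\mathcal C_j-\kappa2^j\le2^j\sum_{i\ge j}6a_i2^{-i}\le Ca_j.\tag{17}$$

### 3.2 The prior

Let $p^{(J)}$ be the stationary law obtained by concatenating independent uniform words of $\mathcal C_J$ and applying a uniform shift modulo $2^J$. Let $p$ be a weak subsequential limit as $J\to\infty$.

The sequences that can be cut into words of $\mathcal C_j$ form a closed set $\mathcal X_j$, and these sets decrease with $j$. Thus $p$ is carried by $\mathcal X=\bigcap_j\mathcal X_j$. We check three properties.

**Excess entropy.** Each $p^{(J)}$ has entropy rate at least $\kappa\log2$, so it satisfies $H(x_{1:n})\ge n\kappa\log2$. This passes to the limit, and gives $h\ge\kappa\log2$ for $p$.

Let $2^j\le n<2^{j+1}$ with $j>j_0$. Specifying an offset that cuts the sequence into words of $\mathcal C_j$ costs $j$ bits. Given this offset, $\{1,\dots,n\}$ splits into aligned dyadic intervals, at most two of each length. An interval of length $2^i$ with $i>j_0$ carries a word of $\mathcal C_i$. By (16) and (17),

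$$\frac{H(x_{1:n})}{\log2}\le j+2^{j_0+2}+\kappa n+C\sum_{j_0<i\le j}a_i\le\kappa n+Ca_j.\tag{18}$$

Therefore $\mathcal E(n)\le Ca_j\le Cg(n)$.

**Error under erasures.** Let $y^\circ$ be obtained by erasing each label independently with probability $1/2$. Under $p^{(J)}$, a classifier given the shift and the entire sequence $y^\circ$ errs at each position with probability at least $f(\mathcal C_J)/2\ge1/8$. For fixed $T$, the Bayes error is continuous in the law of $x_{1:T}$. Hence, under $p$,

$$\text{every classifier based on }y^\circ_{1:T}\text{ has error rate at least }1/8.\tag{19}$$

In particular, both labels have positive probability.

**Conditional entropy.** Given $y^\circ$ and an offset at level $j$, each complete block lies in a known coset of $\mathcal C_j[U]$, where $U$ is its erased set. The offset can be chosen as a function of the labels, so it is independent of the erasures. Thus

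$$H(x_{1:T}|y^\circ_{1:T})\le\big(j+2^{j+1}+6Ta_j2^{-j}\big)\log2 .$$

Since $a_j2^{-j}\to0$,

$$H(x_{1:T}|y^\circ_{1:T})=o(T).\tag{20}$$

### 3.3 End of the proof of Theorem 2.1

We may assume $\varepsilon\le1/4$. Take $\Omega=\{0,1,0',1',?\}$ and

$$W_a(a)=\tfrac12,\qquad W_a(a')=\varepsilon,\qquad W_a(?)=\tfrac12-\varepsilon.$$

This law is $1/4$-regular. Let $\hat\eta$ be exact on $0$ and $1$, and equal to $\pi$ on the other symbols. It treats the rare words $0'$ and $1'$ as uninformative, and its local error is $\varepsilon H(\pi)\le\varepsilon$. Its values are equivalent to $y^\circ$. By (19), every discriminative construction has error rate at least $1/8$.

The full observations give the same posterior as $(y^\circ,v^\theta)$ with $\theta=2\varepsilon$. By the chain rule,

$$H(x|y^\circ)\ge I(x;v^\theta|y^\circ)=\theta\sum_tH(x_t|y^\circ,v^\theta_{1:t-1})\ge\theta\sum_tH(x_t|y^\circ,v^\theta)\ge\theta\,Tr_T,$$

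where the last step uses $H(q)\ge1-\max_aq_a$. By (20), $r_\infty=0$. This proves the last assertion of the theorem and disproves (iii).

A block of length $n$ contains a rare word with probability at most $n\varepsilon$, so $r_n\ge1/8-n\varepsilon$. Letting $\varepsilon\to0$ gives $\sup_W(r_n-r_\infty)\ge1/8$ for every $n$. This disproves (ii). □

**Remark 3.1.** The prior can be taken ergodic. The bounds (18) and (20) hold for every stationary law on $\mathcal X$. The entropy rate of $p$ is the mean of those of its ergodic components, so almost every component has rate $\kappa\log2$ and satisfies $\mathcal E=O(g)$. The infinite sequence $y^\circ$ determines all word frequencies, hence the component. The limiting error under $y^\circ$ is therefore the mean of the components' limiting errors, and one of these is at least $1/8$.

**Remark 3.2.** Access to the raw observations does not remove the obstruction. Fix $T$ and the size of a labelled training set. Replace $0'$ and $1'$ by uniform draws from the two halves of a large vocabulary, split at random. As the vocabulary grows, the probability that a rare word repeats tends to zero, and distinct rare words carry no information about their labels. Any learner thus has error at least $1/8-o(1)$ for some split, while $r_T$ and the local error of $\hat\eta$ are unchanged.

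## 4 Stable classifiers derived from Hidden Markov Chain based models

The block classifier works under (5) alone. The classifiers of [2], [3] apply (4) to the whole sequence. We give two conditions under which this is also safe.

Call $\hat\eta$ *calibrated* if $P(x_1=a\,|\,\hat\eta(\cdot|y_1))=\hat\eta(a|y_1)$ for all $a$. Following [18], call $p$ *upper decoupled* if there are numbers $\Gamma_n\ge1$, with $\log\Gamma_n=o(n)$, such that for all $n,m$ and all words,

$$p(x_{1:n+m})\le\Gamma_n\,p(x_{1:n})\,p(x_{n+1:n+m}).\tag{21}$$

**Proposition 4.1.** *Assume (i) and $\mathcal E=O(g)$. The regret of the plug-in classifier tends to zero with the local error, uniformly in $T$, in $\gamma$-regular $W$, and in $\hat\eta$, in each of the following cases:*

*(a) $\hat\eta$ is calibrated;*

*(b) $p$ is upper decoupled.*

**Proof.** Fix $\alpha\in(0,1)$. Bounded values of $T$ are covered by (15).

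*(a)* The plug-in classifier is the exact MPM classifier for the observations $y'_t=\hat\eta(\cdot|y_t)$. Their law $W'$ inherits (R2), and

$$\|\xi W'\|_1=E\Big|\sum_a\xi_a\frac{\hat\eta(a|y_1)}{\pi(a)}\Big|\ge(\gamma-C\sqrt\varepsilon)\|\xi\|_1 .$$

So $W'$ is $\gamma/2$-regular for small $\varepsilon$. Conditional independence and calibration give

$$I(x;y|y')\le\sum_tI(x_t;y_t|y_t')\le T\varepsilon.$$

Apply Proposition 2.1 to $W'$ with $z=y$. For $\varepsilon\le\ell^{-1/2}$, (F1) shows that the Bayes errors $r'$ of $W'$ satisfy $r'_\ell\le r_\infty+\sqrt\alpha$. By (3), $r'_T-r_T\le\sqrt\alpha+\ell/T$ for all $T$, which proves (a).

*(b)* Take $\ell$ from Proposition 2.1, and a multiple $n$ of $\ell$ with $\log\Gamma_n\le n/(2\sqrt\ell)$. Let $T\ge n/\alpha$. Cut the sequence into $k$ blocks $B_1,\dots,B_k$ of length $n$, followed by a shorter remainder. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $T$, $W$, and $\hat\eta$.

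Draw $\hat x$ from $\hat p(\cdot|y)$, and let $Q$ be the law of $(\hat x,y)$. Let $\tilde P$ be model (1) with prior $p$ and observation law

$$\tilde W_a(dy)=\frac{\hat\eta(a|y)\,\mu(dy)}{\pi(a)c_a}.$$

We have $\|\tilde W_a-W_a\|_1\le C\sqrt\varepsilon$. The first inequality in (14) gives $E\log(Z/\hat Z)\le T\varepsilon$, so

$$\mathrm{KL}(Q\|\tilde P)=E\log\frac Z{\hat Z}+\sum_tE\log c_{\hat x_t}\le CT\sqrt\varepsilon.\tag{22}$$

Choose $B$ independently and uniformly among the $k$ blocks, and set $z=(B,y)$. We show that $(\hat x_B,y_B)$ nearly follows the true model, with $z$ as weak side information.

First, let $\bar Q$ be the law of $(\hat x_B,y_B)$, let $\bar q$ be its first marginal, and let $p_n$ be the law of $x_{1:n}$. Apply the chain rule in (22), conditioning on $\hat x$. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. Convexity and Pinsker's inequality then give

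$$\|\bar Q-\bar q\otimes W^{\otimes n}\|_1\le C(n\sqrt\varepsilon)^{1/2}+Cn\sqrt\varepsilon=o(1).$$

The second marginal of $\bar Q$ is exactly $p_nW^{\otimes n}$. Applying (R1) one coordinate at a time gives $\|\xi W^{\otimes n}\|_1\ge\gamma^n\|\xi\|_1$. Hence $\|\bar q-p_n\|_1=o(1)$, and

$$\|\bar Q-p_n\otimes W^{\otimes n}\|_1=o(1).\tag{23}$$

Second, replace $\tilde P$ in (22) by the product of its marginals on the blocks and the remainder. By (21), the divergence increases by at most $k\log\Gamma_n$. Applying the chain rule again, now conditioning on $y$, we get

$$I(\hat x_B;z|y_B)\le\frac1k\sum_{i=1}^kE\,\mathrm{KL}\big(Q(\hat x_{B_i}\in\cdot\,|y)\,\|\,\tilde P(x_{B_i}\in\cdot\,|y_{B_i})\big)\le Cn\sqrt\varepsilon+\log\Gamma_n.$$

For small $\varepsilon$, this is at most $n/\sqrt\ell$.

By (23), maximal coupling conditional on $y_B$ lets us draw $x'$ from $(\hat x_B,y_B)$ so that $(x',y_B)$ has the true law and $P(x'\ne\hat x_B)=o(1)$. Data processing gives $I(x';z|y_B)\le n/\sqrt\ell$. Proposition 2.1, applied to $(x',y_B,z)$, yields $M_n-M_n(z)\le\alpha$. By (F1) and the coupling, the marginals of $\hat p(\cdot|y)$ are within $C\sqrt\alpha+o(1)$ of the block posteriors $p(x_t|y_{B_i})$, in mean $\ell^1$ distance over the $k$ blocks.

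Finally, (F1) bounds the mean squared distance between these block posteriors and $p(x_t|y_{1:T})$ by

$$\frac{k+1}k\big(M_n-M_{(k+1)n}\big)\le2\alpha.$$

The remainder contains at most $\alpha T$ positions. The mean $\ell^1$ distance between the plug-in marginals and the true ones is therefore at most $C\sqrt\alpha+o(1)$, and so is the regret. □

**Remark 4.1.** The $\hat\eta$ of Section 3.3 is calibrated. Thus (5) is also the exact test for the unmodified classifier (4) with calibrated local posteriors.

**Example 4.1.** Suppose the labels are a function of a stationary finite Markov chain, whose least positive stationary probability is $\pi_*$. Conditioning on its state at time $n+1$ gives (21) with $\Gamma_n=1/\pi_*$. Iterating (21) gives $\mathcal E(n)\le\log(1/\pi_*)$. Case (b) therefore covers the Entropic Forward-Backward algorithm for HMCs of any order, including those with forbidden transitions or periodicity.

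The stationary HMC+ model of [2] is covered by taking $(x_{t-1},x_t)$ as the label, when its observation law is regular as a family indexed by pairs. The proof controls the marginals of the pairs, hence those of $x_t$.

## 5 Language models as priors

In speech or character recognition, the labels form a text and the prior is a language model. Hilberg suggested that the excess entropy of text grows like $n^{1/2}$ [19]. Theorem 2.1 covers every prior with this growth, whatever the constant. Later estimates based on compression suggest an exponent near $0.88$ [20]. At that order, an upper bound on excess entropy cannot certify stability. This does not show that any particular language model is unstable.

The threshold comes from using observations on both sides of a label. Indeed, the chain rule argument used for prediction in [9] gives, for every stationary prior,

$$I(y_n;y_{-\infty:0}\,|\,y_{1:n-1})\le\frac1nI(y_{1:n};y_{-\infty:0})\le\frac{\mathcal E(n)}n.$$

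By Pinsker's inequality, (R1), and (7), a classifier using the last $n$ observations is within $C\sqrt{\mathcal E(n)/n}$ of one using the whole past. Causal labelling thus always admits a uniformly short context, whereas Section 3 shows that MPM labelling need not.

## 6 Conclusion and perspectives

The discriminative form (2) is exact for every prior, but its tolerance to learning errors depends on the memory of that prior. The series test (5) identifies exactly the bounds on excess entropy that guarantee this tolerance over all lengths and all regular observation laws. It also decides whether a bounded context suffices.

We leave three questions open. We do not know whether the overlap condition (R2) can be removed. The optimal regret exponents below the threshold are undetermined. Finally, the conversion in [2] also covers observations that depend on earlier observations, as in Pooled Markov Chains, and a corresponding test for these models remains to be found.
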